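\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cl}{C^{\mathrm{lin}}}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{Sum-networks: A Wrong Characteristic Can Cost a Factor Exponential in the Number of Bottleneck Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network every terminal asks for the sum of all the source messages. Das and Rai showed that, for every positive rational $k/n$ and every finite or co-finite set of primes, there is a sum-network of capacity $k/n$ on which linear codes reach the capacity exactly in the characteristics from that set. Their networks have one layer of bottleneck edges, and the loss they prove in the other characteristics is a factor below $2$. We ask how large this loss can be in a one-layer network with $b$ unit-capacity bottleneck edges. It never exceeds $2^b-1$. We show that, for every fixed $k/n$ and every fixed non-empty finite or co-finite set, linear codes can lose a factor $2^{\Omega(b)}$ in all the excluded characteristics at once. If the capacity is not prescribed, they can lose $2^{b-O(\sqrt b\log b)}$, so the base $2$ is optimal. For finite sets we also prove losses that hold for non-linear codes: $2^{\Omega(b)}$ if the capacity is not prescribed, and $b^{\Omega(\log b/\log\log b)}$ if it is $k/n$.
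\end{abstract}

\section{Introduction}

Network coding \cite{acly} allows the intermediate nodes of a network to combine the messages that they receive. Outside the multicast setting, what can be done with linear combinations depends on the characteristic of the field, as the Fano and non-Fano networks of \cite{dfz} show.

The same happens in sum-networks, where all the terminals want the sum of the sources. Rai and Dey \cite{raidey} realized every finite or co-finite set of primes as the set of characteristics in which a sum-network is linearly solvable. Rai and Das \cite{raidas} realized every positive rational $k/n$ as a capacity. Das and Rai \cite{dasrai} met both requirements with one network. In the excluded characteristics they bound the linear coding capacity by $k/n$ divided by $1+\frac{1}{n(D+1)}$, where $D$ is the product of the primes that define the set.

The networks of \cite{raidas,dasrai} have a common shape. Coding takes place on a single layer of bottleneck edges, called the middle edges, and all other information reaches the terminals on direct edges. The number $b$ of middle edges is the number of edges on which coding is done. Tripathy and Ramamoorthy \cite{tr15,tr18} showed that networks of this shape can have an unbounded loss, even for non-linear codes. From a $2$-$(b,h,1)$ design they obtain a network with $b$ middle edges whose capacity is $1$ if the characteristic divides $h-1$, and is smaller by the factor $1+\frac{b-1}{h(h-1)}$ otherwise. This is linear in $b$. We know of no earlier sum-network for which the loss has been shown to be superpolynomial in $b$.

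In this paper we find the order of growth of the loss. In index coding a single bottleneck already allows an arbitrarily large loss for linear codes \cite{ls,bkl}. Sums are different: a one-layer sum-network never loses more than $2^b-1$ (Theorem~\ref{thm:limit}). We show that this simple limit is close to the truth.
\begin{enumerate}
\item In both theorems of \cite{dasrai}, ``less than $k/n$'' can be replaced by ``at most $2^{-\Omega(b)}$'' (Theorems~\ref{thm:fin} and~\ref{thm:cofin}).
\item When the capacity in the good characteristics is not prescribed, linear codes can lose $2^{b-O(\sqrt b\log b)}$, for finite and for co-finite sets (Theorem~\ref{thm:sharp}). The advantage of non-linear over linear codes can be equally large.
\item For finite sets, even non-linear codes can lose $2^{\Omega(b)}$ (Theorem~\ref{thm:exp}). With the capacity prescribed to be $k/n$, they can lose $b^{\Omega(\log b/\log\log b)}$ (Theorem~\ref{thm:quasi}).
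\end{enumerate}
The set of good primes is always non-empty. The implied constants depend on this set and on $k,n$, but not on the excluded characteristic. All our networks with an exponential loss have exponentially many sources, which is unavoidable because the sources can take turns. The networks in 1) and 2) use one freedom that those of \cite{dasrai} do not: a source may have a direct edge to a terminal that it also reaches through a middle edge. The networks in 3) do not use it.

Our tools come mostly from complexity theory. The rank bound of Lemma~\ref{lem:rank} is a block form of the entrywise product argument of Razborov \cite{raz}. G\'al \cite{gal} applied that argument to monotone span programs, which are closely related to linear codes for one-layer networks without direct edges. Pitassi and Robere \cite{pr} separated characteristics exponentially for such programs by lifting degree bounds to rank bounds. Sections~\ref{sec:fin} and~\ref{sec:cofin} follow their strategy, and for a single good prime an exponential loss can probably also be extracted from their work. Direct edges allow us to use an elementary lifting instead. The degree bounds that we lift are of the kind proved by Green \cite{green}, Beck and Li \cite{beckli}, and Heged\H{u}s \cite{heg}. Section~\ref{sec:sharp} adapts the use of complementary instances in \cite{alon,ls}, with polynomials in the style of Barrington, Beigel and Rudich \cite{bbr}. Section~\ref{sec:all} combines the counting argument of \cite{raidas,tr15} with the matrix factorization of Wilf \cite{wilf} and Lindstr\"om \cite{lind}.

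The rest of the paper is arranged as follows. Section~\ref{sec:pre} gives the definitions, the limit $2^b-1$ and two general lemmas. Sections~\ref{sec:fin} and~\ref{sec:cofin} treat finite and co-finite sets at capacity $k/n$. Section~\ref{sec:sharp} finds the optimal base, Section~\ref{sec:all} deals with non-linear codes, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

A sum-network is a directed acyclic multigraph with sources and terminals. In an $(r,l)$ code over a finite field $\F$, the source $s$ holds a message $X_s\in\F^r$. Every edge carries an element of $\F^l$, computed from what is available at its tail. The code is a \emph{solution} if every terminal computes $\sum_sX_s$ for all values of the messages. It is \emph{linear} if all encoding and decoding maps are linear. The capacity is the supremum of $r/l$ over all solutions, and the linear coding capacity is the supremum over linear solutions.

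An $(r,l)$ solution over $\F_{p^a}$ is an $(ar,al)$ solution over $\F_p$, and a solution over $\F_p$ extends to $\F_{p^a}$ coordinate by coordinate. Both steps preserve linearity. So the two capacities depend only on the characteristic $p$, and we denote them by $C_p$ and $\Cl_p$. Throughout, $p$ and $q$ are primes and $[b]=\{1,\ldots,b\}$.

A \emph{one-layer} sum-network is specified by a set $A_s\subseteq[b]$ for each source, a set $B_t\subseteq[b]$ for each terminal, and a non-empty set of \emph{required} pairs $(s,t)$. Every required pair must have $A_s\cap B_t\neq\emptyset$. The network has the following edges.
\begin{enumerate}
\item The middle edges $(u_e,v_e)$ for $e\in[b]$.
\item $(s,u_e)$ for $e\in A_s$, and $(v_e,t)$ for $e\in B_t$.
\item One or more direct edges $(s,t)$ for every pair that is not required.
\end{enumerate}
A pair is \emph{disjoint} if $A_s\cap B_t=\emptyset$, and \emph{free} if it is neither required nor disjoint.

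When $r\le l$, the direct edges can forward the messages. A terminal then only needs some linear combination of the messages in which its required sources have coefficient $1$, because it can correct all the other coefficients. We use this without further comment.

\begin{theorem}\label{thm:limit}
A one-layer sum-network with $b$ middle edges satisfies $C_p\le(2^b-1)\,\Cl_q$ for all primes $p$ and $q$.
\end{theorem}
\begin{IEEEproof}
Let $\kappa$ be the minimum of $|A_s\cap B_t|$ over the required pairs. Setting all messages except one to zero shows that $C_p\le\kappa$.

We give a $(\kappa,2^b-1)$ linear solution over a field of characteristic $q$ with at least $b$ elements. Use one time slot for each non-empty $A\subseteq[b]$, and let $X^A$ be the sum of the messages with $A_s=A$. In this slot the middle edges in $A$ carry evaluations, at distinct points, of the polynomial whose $\kappa$ coefficients are the symbols of $X^A$. A terminal that has a required source with $A_s=A$ reads at least $\kappa$ evaluations and recovers $X^A$. Any other terminal receives all these sources directly.
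\end{IEEEproof}

Let $\Delta$ be the matrix, indexed by terminals and sources, with entry $1$ at the disjoint pairs and $0$ elsewhere.

\begin{lemma}\label{lem:rank}
Let $W$ be a matrix over a field of characteristic $q$ with entry $1$ at every disjoint pair and $0$ at every free pair. If $\rk\Delta\ge\theta\rk W>0$ over this field and $\theta>1$, then $\Cl_q\le b/(\theta-1)$.
\end{lemma}
\begin{IEEEproof}
Take an $(r,l)$ linear solution over $\F_q$. Let the $r\times r$ matrix $M_{ts}$ be the part of the coefficient of $X_s$ in the output of $t$ that passes through the middle edges. The block matrix $M=(M_{ts})$ factors through the $bl$ symbols on these edges, so $\rk M\le bl$. Also, $M_{ts}=I_r$ at required pairs and $M_{ts}=0$ at disjoint pairs. Checking the three kinds of pairs gives
\begin{equation*}
\bigl(W_{ts}M_{ts}\bigr)_{t,s}=(W-\Delta)\otimes I_r .
\end{equation*}
Write $W$ as a sum of $\rk W$ matrices of rank one. Each of them rescales the block rows and block columns of $M$, so the left side has rank at most $bl\rk W$. The right side has rank at least $r(\theta-1)\rk W$.
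\end{IEEEproof}

The \emph{join} of several one-layer networks is their disjoint union, with a direct edge added from each source to each terminal of a different part. Its capacity and linear coding capacity are at most those of each part, since the other messages can be set to zero. If all the parts have an $(r,l)$ linear solution with $r\le l$, then so does the join.

The next lemma prescribes the capacity. It uses the network of \cite{raidas} and the copying step of \cite{dasrai}.

\begin{lemma}\label{lem:kn}
Let $\mathcal N$ be a one-layer network with $b_0$ middle edges that has a $(1,1)$ linear solution over $\F_p$ for every $p\in P$. For all $k,n\ge1$ there is a one-layer network $\mathcal N'$ with $k(b_0+2n-1)$ middle edges such that
\begin{enumerate}
\item $\mathcal N'$ has capacity $k/n$ and a $(k,n)$ linear solution over $\F_p$ for every $p\in P$;
\item $C_q(\mathcal N')\le\min\{k/n,\,kC_q(\mathcal N)\}$ and $\Cl_q(\mathcal N')\le k\Cl_q(\mathcal N)$ for every $q$.
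\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal K$ have middle edges indexed by $\mathbb Z_{2n-1}$, and a source and a terminal for each subset of size $1$ or $2$. A pair is required if its two sets meet. Let $U_a$ be the sum of the messages entering the edge $a$. The terminal $\{a\}$ needs $U_a$, and the terminal $\{a,a'\}$ needs $U_a+U_{a'}-X_{\{a,a'\}}$. Sending $U_a$ and $X_{\{a,a+i\}}$, $1\le i<n$, on the edge $a$ gives a $(1,n)$ linear solution over every field.

Conversely, in any solution the middle edges determine these quantities. To see this for one terminal, set the messages on its direct edges to zero, which does not change the middle edges that it reads. So the $2n-1$ middle edges determine all $n(2n-1)$ messages, and $\mathcal K$ has capacity $1/n$.

Take $k$ copies of the join of $\mathcal N$ and $\mathcal K$, and identify corresponding sources and corresponding terminals. The result $\mathcal N'$ has a $(k,n)$ linear solution for $p\in P$. An $(r,l)$ solution of $\mathcal N'$ gives an $(r,kl)$ solution of the join, which is linear if the first one is. This proves the upper bounds.
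\end{IEEEproof}

\section{A Sum-network (of capacity $k/n$) whose linear coding capacity is exponentially small outside a given finite set of characteristics}\label{sec:fin}

This section and the next use the same family of networks. For integers $w,N$ and a non-empty set $R\subseteq[w]$, the network $\mathcal H(w,N,R)$ is defined as follows.
\begin{enumerate}
\item There are $wN$ middle edges, labelled by $[w]\times[N]$.
\item For each $x\in[N]^w$ there is a source with $A_x=\{(j,x_j)\mid j\in[w]\}$.
\item For each $y\in[N]^w$ there is a terminal with $B_y=\{(j,y_j)\mid j\in[w]\}$.
\item The pair $(x,y)$ is required if $|A_x\cap B_y|\in R$.
\end{enumerate}
Let $z(x,y)\in\{0,1\}^w$ mark the positions at which $x$ and $y$ agree, and let $|z|$ be the Hamming weight. Then $|A_x\cap B_y|=|z(x,y)|$.

\begin{claim}\label{cl:good}
If all the elements of $R$ have the same non-zero residue modulo $p$, then $\mathcal H(w,N,R)$ has a $(1,1)$ linear solution over $\F_p$.
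\end{claim}
\begin{IEEEproof}
Every middle edge carries the sum of its sources. The terminal $y$ adds the middle edges that it reads and obtains $\sum_x|z(x,y)|X_x$. It then divides by the common residue.
\end{IEEEproof}

\begin{claim}\label{cl:lift}
Let $D,d\ge1$ be integers, $w\le Dd$ and $N=9D+1$. Suppose that, over some field of characteristic $q$, there is a multilinear polynomial $f(z_1,\ldots,z_w)$ of degree at most $w-d$ such that $f(0)=1$, and $f(z)=0$ for all $z\in\{0,1\}^w$ with $|z|\notin R\cup\{0\}$. Then
\begin{equation*}
\Cl_q\bigl(\mathcal H(w,N,R)\bigr)\le\frac{wN}{2^d-1}.
\end{equation*}
\end{claim}
\begin{IEEEproof}
The matrix $W_{yx}=f(z(x,y))$ has the entries needed in Lemma~\ref{lem:rank}. A monomial of degree $i$ contributes a matrix of rank $N^i$. Therefore
\begin{align*}
\rk W&\le\sum_{i\le w-d}\binom wiN^i\\
&\le\sum_{i=0}^{w}\binom wiN^i\,8^{w-d-i}=8^{-d}(N+8)^w .
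\end{align*}
The matrix $\Delta$ is the $w$-th Kronecker power of $J-I$, where $J$ is the $N\times N$ all-ones matrix. So $\rk\Delta\ge(N-1)^w$. Since $(N+8)/(N-1)=1+1/D$,
\begin{equation*}
\frac{\rk\Delta}{\rk W}\ge8^d\Bigl(1+\frac1D\Bigr)^{-Dd}\ge(8/e)^d\ge2^d .
\end{equation*}
Now apply Lemma~\ref{lem:rank}.
\end{IEEEproof}

The polynomial $f$ comes by duality from a degree bound for modular counting. Such bounds are known \cite{green,beckli}, and we include a proof of the form that we need.

\begin{claim}\label{cl:deg}
Let $D\ge2$, $w=Dd$ and $R=\{j\in[w]\mid j\equiv1\bmod D\}$. If $q\nmid D$, then a polynomial $f$ as in Claim~\ref{cl:lift} exists.
\end{claim}
\begin{IEEEproof}
Work over a field of characteristic $q$ that contains a primitive $D$-th root of unity $\omega$. We first show that no non-zero multilinear $h$ of degree less than $d$ vanishes at all $z$ with $|z|\in R$. If $h$ did, then
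\begin{equation}\label{eq:roots}
\sum_{a=0}^{D-1}\omega^{-a}\,\omega^{a|z|}\,h(z)=0\quad\text{for all }z\in\{0,1\}^w .
\end{equation}
Let $z_I=\prod_{j\in I}z_j$ be a monomial of highest degree in $h$. As $|I|<d$, there are disjoint sets $J_1,\ldots,J_{D-1}$ of $d$ indices each, all disjoint from $I$. For every $c\in[D-1]$ and $j\in J_c$, eliminate $z_j$ from (\ref{eq:roots}) by the operation
\begin{equation*}
G\ \longmapsto\ G|_{z_j=1}-\omega^c\,G|_{z_j=0}.
\end{equation*}
Let $z'$ denote the remaining variables. The operation takes $\omega^{a|z|}(g_0+z_jg_1)$, where $g_0$ and $g_1$ do not involve $z_j$, to
\begin{equation*}
\omega^{a|z'|}\bigl((\omega^a-\omega^c)g_0+\omega^ag_1\bigr).
\end{equation*}
So the degree of the polynomial factor never rises, and it drops when $a=c$. Hence the $d$ operations from $J_c$ destroy the term $a=c$. In the term $a=0$, the polynomial $g_1$ always has degree less than $|I|$, so each operation multiplies the coefficient of $z_I$ by $1-\omega^c\ne0$. We are left with a non-zero multilinear polynomial that vanishes on the whole cube, which is impossible.

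It follows that, on polynomials of degree less than $d$, evaluation at $0$ is a linear combination of the evaluations at the points with $|z|\in R$. Thus there is a function $\psi$ on the cube, with $\psi(0)=1$ and $\psi(z)=0$ for $|z|\notin R\cup\{0\}$, such that $\sum_z\psi(z)h(z)=0$ whenever $\deg h<d$. Let $f$ be the multilinear polynomial with values $(-1)^{|z|}\psi(z)$. By inclusion and exclusion, the coefficient of a monomial $z_K$ in $f$ is
\begin{equation*}
(-1)^{|K|}\sum_z\psi(z)\prod_{j\notin K}(1-z_j).
\end{equation*}
This is zero when $w-|K|<d$. So $\deg f\le w-d$.
\end{IEEEproof}

\begin{theorem}\label{thm:fin}
For every positive rational $k/n$ and every non-empty finite set $P$ of primes, there is a $c>0$ with the following property. For all large $b$, some one-layer sum-network with at most $b$ middle edges has capacity $k/n$ and a $(k,n)$ linear solution in every characteristic in $P$, while $\Cl_q\le2^{-cb}$ for every $q\notin P$.
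\end{theorem}
\begin{IEEEproof}
Let $D$ be the product of the primes in $P$. Take $\mathcal H(Dd,9D+1,R)$ with $R$ as in Claim~\ref{cl:deg}. It has $b_0=D(9D+1)d$ middle edges. By Claim~\ref{cl:good} it has a $(1,1)$ linear solution for $p\in P$. By Claims~\ref{cl:lift} and~\ref{cl:deg} it has $\Cl_q\le b_0/(2^d-1)$ for $q\notin P$. Apply Lemma~\ref{lem:kn}, with $d$ the largest integer for which $k(b_0+2n-1)\le b$. Any $c<1/(kD(9D+1))$ will do.
\end{IEEEproof}

\section{A Sum-network (of capacity $k/n$) whose linear coding capacity is exponentially small outside a given co-finite set of characteristics}\label{sec:cofin}

We now need networks that fail in one characteristic and work in all the others. For a power $d$ of the prime $q$, put
\begin{equation}\label{eq:lucas}
f_d(j)=\sum_{i<d}(-1)^i\binom ji .
\end{equation}
Then $f_d(0)=1$, and $f_d(j)=(-1)^{d-1}\binom{j-1}{d-1}$ for $j\ge1$. By Lucas' theorem, $q$ divides $f_d(j)$ unless $d$ divides $j$. This is the arithmetic behind the lemma of Heged\H{u}s \cite{heg}.

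\begin{claim}\label{cl:co}
Let $d$ be a power of $q$. The network $\mathcal H(2d-1,19,\{d\})$ has a $(1,1)$ linear solution over $\F_p$ for every $p\ne q$, and it has $\Cl_q\le38d/(2^d-1)$.
\end{claim}
\begin{IEEEproof}
The first statement is Claim~\ref{cl:good}. For the second, note that $\binom{|z|}{i}$ is the $i$-th elementary symmetric polynomial on the cube. So $f_d(|z|)$ is a multilinear polynomial with integer coefficients, of degree $d-1=w-d$, where $w=2d-1$. The only multiple of $d$ in $[w]$ is $d$. Hence Claim~\ref{cl:lift} applies over $\F_q$ with $D=2$.
\end{IEEEproof}

\begin{theorem}\label{thm:cofin}
For every positive rational $k/n$ and every non-empty finite set $Q$ of primes, there is a $c>0$ with the following property. For all large $b$, some one-layer sum-network with at most $b$ middle edges has capacity $k/n$ and a $(k,n)$ linear solution in every characteristic outside $Q$, while $\Cl_q\le2^{-cb}$ for every $q\in Q$.
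\end{theorem}
\begin{IEEEproof}
Let $d$ be the largest integer with $k(38|Q|d+2n-1)\le b$. For each $q\in Q$, let $d_q>d/q$ be the largest power of $q$ that does not exceed $d$. Take the join, over $q\in Q$, of the networks of Claim~\ref{cl:co} with parameters $d_q$. It has at most $38|Q|d$ middle edges and a $(1,1)$ linear solution for every $p\notin Q$. For $q\in Q$ it has $\Cl_q\le38d/(2^{d/q}-1)$. Now apply Lemma~\ref{lem:kn}.
\end{IEEEproof}

By Theorem~\ref{thm:limit}, no $c>1$ is possible in Theorem~\ref{thm:fin} or in Theorem~\ref{thm:cofin}.

\section{Two complementary sum-networks on which linear codes lose a factor $2^{b-o(b)}$}\label{sec:sharp}

In this section we allow the capacity in the good characteristics to decrease with $b$. For a non-empty set $R\subseteq[b]$, the network $\mathcal B(R)$ is defined as follows.
\begin{enumerate}
\item There are $b$ middle edges.
\item There is a source for each $A\subseteq[b]$ and a terminal for each $B\subseteq[b]$.
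\item The pair $(A,B)$ is required if $|A\cap B|\in R$.
\end{enumerate}
Fix an integer $\sigma$, and put $V=\sum_{i\le\sigma}\binom bi\le(b+1)^\sigma$. Call $R$ \emph{separable} in characteristic $p$ if there are $c_1,\ldots,c_\sigma\in\F_p$ such that
\begin{equation*}
f(j)=1+\sum_{i=1}^{\sigma}c_i\binom ji
\end{equation*}
vanishes for all $j\in R$. One such function gives a code for $\mathcal B(R)$ and a converse for the complementary network.

\begin{claim}\label{cl:dual}
Let $R$ be a non-empty proper subset of $[b]$ that is separable in characteristic $p$, and let $2V\le2^b$. Then $\mathcal B(R)$ has a $(1,V)$ linear solution over $\F_p$, and
\begin{equation*}
\Cl_p\bigl(\mathcal B([b]\setminus R)\bigr)\le2bV/2^b .
\end{equation*}
\end{claim}
\begin{IEEEproof}
We have
\begin{equation}\label{eq:expand}
f(|A\cap B|)=1+\sum_{\substack{I\subseteq A\cap B\\1\le|I|\le\sigma}}c_{|I|}.
\end{equation}
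For each $I$ with $1\le|I|\le\sigma$, send $U_I=\sum_{A\supseteq I}X_A$ on one of the middle edges in $I$. The terminal $B$ receives $U_I$ for all such $I\subseteq B$. It computes
\begin{equation*}
-\sum_{I\subseteq B}c_{|I|}U_I=\sum_A\bigl(1-f(|A\cap B|)\bigr)X_A ,
\end{equation*}
in which every required source of $\mathcal B(R)$ has coefficient $1$.

In $\mathcal B([b]\setminus R)$ the free pairs are those with $|A\cap B|\in R$. So $W_{BA}=f(|A\cap B|)$ has the entries needed in Lemma~\ref{lem:rank}, and $\rk W\le V$ by (\ref{eq:expand}). The matrix $\Delta$ is the $b$-th Kronecker power of $\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)$, and has rank $2^b$. Lemma~\ref{lem:rank} gives $\Cl_p\le b/(2^b/V-1)\le2bV/2^b$.
\end{IEEEproof}

Let $Q$ be a non-empty finite set of primes with largest element $q^*$. For $q\in Q$, let $d_q$ be the power of $q$ with $\sqrt b\le d_q<q\sqrt b$. Put $\sigma=\lfloor q^*\sqrt b\rfloor$ and
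\begin{align*}
R_0&=\{j\in[b]\mid d_q\text{ divides }j\text{ for some }q\in Q\},\\
R_1&=[b]\setminus R_0 .
\end{align*}
For large $b$ both sets are non-empty, and $V=2^{O(\sqrt b\log b)}$.

\begin{claim}\label{cl:sep}
The set $R_1$ is separable in every characteristic in $Q$. The set $R_0$ is separable in every characteristic outside $Q$.
\end{claim}
\begin{IEEEproof}
For $q\in Q$, the function $f_{d_q}$ of (\ref{eq:lucas}) vanishes modulo $q$ on $R_1$ and has degree at most $\sigma$.

For $p\notin Q$, put $m_q=\lfloor b/d_q\rfloor$ and consider the rational polynomial
\begin{equation*}
g(j)=\prod_{q\in Q}(-1)^{m_q}\binom{j/d_q-1}{m_q}.
\end{equation*}
It satisfies $g(0)=1$, vanishes on $R_0$, and has degree at most $|Q|\sqrt b\le q^*\sqrt b$. A binomial polynomial maps integers to integers and is $p$-adically continuous, so it maps $p$-adic integers to $p$-adic integers. Since $p\nmid d_q$, the values of $g$ at the integers have denominators prime to $p$. The coefficients of $g$ in the basis $\binom ji$ are finite differences of these values. So they can be reduced modulo $p$.
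\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Let $P$ be a finite or co-finite set of primes that is neither empty nor the set of all primes. For all large $b$, some one-layer sum-network with $b$ middle edges satisfies
\begin{equation*}
\Cl_p\ge2^{-O(\sqrt b\log b)},\qquad\Cl_q\le2^{-b+O(\sqrt b\log b)}
\end{equation*}
for all $p\in P$ and $q\notin P$. If $P$ is co-finite, the same network also has $C_q\ge2^{-O(\sqrt b\log b)}$ for all $q\notin P$.
\end{theorem}
\begin{IEEEproof}
If $P$ is finite, take $Q=P$ and the network $\mathcal B(R_1)$. If $P$ is co-finite, let $Q$ be its complement and take $\mathcal B(R_0)$. Claims~\ref{cl:dual} and~\ref{cl:sep} give the two displayed bounds.

For the last statement we compute the sum with a larger modulus, as is done for the non-Fano network in \cite{dfz}. Let $q\in Q$. By Bertrand's postulate there is a prime $p$ with $2^b(q-1)<p\le2^{b+1}(q-1)$, and $p\notin Q$ for large $b$. Read each of the $2^b$ messages as an integer in $\{0,\ldots,q-1\}$, and apply the $(1,V)$ solution over $\F_p$. The terminals obtain the integer sum and reduce it modulo $q$. One symbol of $\F_p$ fits into $b+2$ symbols of $\F_q$, so $C_q\ge1/((b+2)V)$.
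\end{IEEEproof}

Together with Theorem~\ref{thm:limit}, this shows that the largest values of $\Cl_p/\Cl_q$ (for fixed $p\ne q$) and of $C_q/\Cl_q$ (for fixed $q$), over one-layer networks with $b$ middle edges, are both $2^{b-o(b)}$.

The networks of Theorem~\ref{thm:cofin} have $2^{O(b)}$ sources, so the same argument gives them $C_q=\Omega(1/b)$. Thus our exponential bounds for co-finite sets really need the restriction to linear codes. For finite sets we can remove this restriction by using other networks.

\section{Sum-networks on which all codes lose outside a given finite set of characteristics}\label{sec:all}

Let $\mathcal F$ be a family of subsets of $[b]$ that contains $\emptyset$ and all singletons, and is closed under intersection. The network $\mathcal L(\mathcal F)$ is defined as follows.
\begin{enumerate}
\item There are $b$ middle edges.
\item There is a source and a terminal for each non-empty member of $\mathcal F$.
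\item The pair $(A,B)$ is required if $A\cap B\neq\emptyset$.
\end{enumerate}
There are no free pairs. The design networks of \cite{tr15} are the case in which $\mathcal F$ consists of $\emptyset$, the points and the blocks.

The M\"obius function of $\mathcal F$ is given by $\mu(\emptyset)=1$ and $\sum_{G\in\mathcal F,\,G\subseteq F}\mu(G)=0$ for every non-empty $F\in\mathcal F$. Let $\nu_p$ be the number of non-empty $F\in\mathcal F$ with $p\nmid\mu(F)$. Singletons have $\mu=-1$, so $\nu_p\ge b$.

\begin{claim}\label{cl:mob}
If $\mathcal F$ is invariant under a transitive group $\Gamma$ of permutations of $[b]$, then $\mathcal L(\mathcal F)$ has
\begin{equation*}
C_p=\Cl_p=b/\nu_p
\end{equation*}
for every prime $p$. If $\nu_p=b$, it has a $(1,1)$ linear solution over $\F_p$.
\end{claim}
\begin{IEEEproof}
Below, $A$, $B$ and $G$ range over the non-empty members of $\mathcal F$. Put
\begin{equation*}
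U_G=\sum_{A\supseteq G}X_A,\qquad Z_B=\sum_{A\cap B\ne\emptyset}X_A .
\end{equation*}
Since $A\cap B\in\mathcal F$, the sum $-\sum_{G\subseteq A\cap B}\mu(G)$ is $1$ if $A$ meets $B$, and is $0$ otherwise. Therefore
\begin{equation}\label{eq:mob}
Z_B=-\sum_{G\subseteq B}\mu(G)\,U_G .
\end{equation}
The map from $(X_A)$ to $(Z_B)$ is thus a diagonal map with entries $-\mu(G)$, composed on both sides with unitriangular maps. For messages in $\F_p^r$ it takes $p^{r\nu_p}$ values.

Consider any $(r,l)$ solution over $\F_p$. Setting the messages with $A\cap B=\emptyset$ to zero does not change the middle edges in $B$. It makes the direct edges into $B$ constant, and makes the total sum equal to $Z_B$. So the middle edges determine every $Z_B$, and $r\nu_p\le bl$.

For a code, (\ref{eq:mob}) shows that it is enough to send each symbol of each $U_G$ with $p\nmid\mu(G)$ on some middle edge in $G$. If $\nu_p=b$, only singletons occur, and we get a $(1,1)$ solution. In general, choose a point $e_G\in G$ for each such $G$, and index the $r=|\Gamma|$ symbols of a message by $\Gamma$. Send the symbol $\gamma$ of $U_{\gamma G}$ on the edge $\gamma e_G$. The function $\mu$ is $\Gamma$-invariant, so all the necessary symbols are sent. By transitivity, every middle edge carries $|\Gamma|\nu_p/b$ of them.
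\end{IEEEproof}

\begin{theorem}\label{thm:exp}
Let $P$ be a non-empty finite set of primes with product $D$, and let $b=(D+1)d$ with $d\ge1$. Some one-layer sum-network with $b$ middle edges and no free pairs has
\begin{equation*}
C_p=\Cl_p=\begin{cases}b/\bigl((D+2)^d-1\bigr)&\text{if }p\in P,\\[2pt] b/\bigl((D+3)^d-1\bigr)&\text{if }p\notin P.\end{cases}
\end{equation*}
In particular, $C_p/C_q\ge\bigl(\frac{D+3}{D+2}\bigr)^{b/(D+1)}=2^{\Omega(b)}$ for all $p\in P$ and $q\notin P$.
\end{theorem}
\begin{IEEEproof}
Split $[b]$ into $d$ blocks of size $D+1$. Let $\mathcal F$ consist of the sets that meet every block in $0$, $1$ or $D+1$ points. This family is closed under intersection. It is invariant under all permutations that preserve the partition into blocks, and these act transitively. As a poset it is a product over the blocks. So $\mu(F)$ is a product of factors $1$, $-1$ and $D$, one for each block, according to the three cases. Hence $\nu_p+1$ equals $(D+2)^d$ if $p\mid D$, and $(D+3)^d$ otherwise. Apply Claim~\ref{cl:mob}.
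\end{IEEEproof}

To prescribe the capacity, we need a family with $\nu_p=b$ in the good characteristics. For a prime power $\ell$, let $\mathcal A(d,\ell)$ be the network $\mathcal L(\mathcal F)$ in which the middle edges are the $\ell^d$ points of $\F_\ell^d$, and $\mathcal F$ consists of $\emptyset$ and all the affine subspaces.

\begin{claim}\label{cl:aff}
If $p\mid\ell-1$, then $\mathcal A(d,\ell)$ has a $(1,1)$ linear solution over $\F_p$. If $q\nmid\ell^j-1$ for all $j\in[d]$, then it has $C_q\le\ell^{\,d-\lfloor d^2/4\rfloor}$.
\end{claim}
\begin{IEEEproof}
Let $\mu_j$ be the value of $\mu$ on an affine subspace $F$ of dimension $j$, so that $\mu_0=-1$. Let $j\ge1$ and fix a point $a\in F$. By Weisner's theorem \cite[Sec.~3.9]{stanley}, $\mu$ sums to zero over those members of $\mathcal F$ that together with $a$ span $F$. These are $F$ itself and the $\ell^j-1$ hyperplanes of $F$ that avoid $a$. So $\mu_j=-(\ell^j-1)\mu_{j-1}$, and
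\begin{equation*}
\mu_j=(-1)^{j+1}(\ell-1)(\ell^2-1)\cdots(\ell^j-1).
\end{equation*}
In the first case, only the points count towards $\nu_p$. In the second case, all affine subspaces count towards $\nu_q$, and there are at least $\ell^{\lfloor d^2/4\rfloor}$ of dimension $\lfloor d/2\rfloor$. The translations act transitively, so Claim~\ref{cl:mob} applies.
\end{IEEEproof}

\begin{theorem}\label{thm:quasi}
For every positive rational $k/n$ and every non-empty finite set $P$ of primes, there is a $c>0$ with the following property. For all large $b$, some one-layer sum-network with at most $b$ middle edges and no free pairs has capacity $k/n$ and a $(k,n)$ linear solution in every characteristic in $P$, while
\begin{equation*}
C_q\le b^{-c\log b/\log\log b}\quad\text{for every }q\notin P.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
A single value of $\ell$ need not serve for every $q$, so we use several. Let $D$ be the product of the primes in $P$, and let $\varphi=\varphi(D)$ be Euler's function of $D$. Put
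\begin{equation*}
\beta=\lfloor b/k\rfloor-2n+1,\quad d_0=\lfloor\log_2\beta\rfloor,\quad K=\varphi d_0^2+1 .
\end{equation*}
Let $\lambda_1<\cdots<\lambda_K$ be the first $K$ primes outside $P$, and put
\begin{equation*}
\ell_i=\lambda_i^{\varphi},\qquad d_i=\lfloor\log_{\ell_i}(\beta/K)\rfloor\le d_0 .
\end{equation*}
Let $\mathcal N$ be the join of the networks $\mathcal A(d_i,\ell_i)$, $i\in[K]$. It has at most $\beta$ middle edges. Since $\ell_i\equiv1\bmod D$, it has a $(1,1)$ linear solution for every $p\in P$.

Let $q\notin P$. We claim that, for some $i$, the prime $q$ divides none of the numbers $\ell_i^j-1$ with $j\in[d_0]$. If $q=\lambda_i$, this $i$ will do. Otherwise $q>\lambda_K$, so the $\lambda_i$ are distinct modulo $q$. The polynomials $x^{\varphi j}-1$, $j\in[d_0]$, have at most $\varphi d_0^2<K$ roots in $\F_q$ altogether. So some $\lambda_i$ is not a root, and the claim holds.

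For this $i$, Claim~\ref{cl:aff} gives $C_q(\mathcal N)\le\ell_i^{\,d_i-\lfloor d_i^2/4\rfloor}$. By Chebyshev's estimate, $\lambda_K$ is polynomial in $\log b$, so $\log\ell_i=O(\log\log b)$ uniformly in $i$. For large $b$ we therefore have $\ell_i^{d_i}\ge\sqrt b$ and $d_i=\Omega(\log b/\log\log b)$. Hence $C_q(\mathcal N)\le b^{-\Omega(\log b/\log\log b)}$. Finally apply Lemma~\ref{lem:kn}. Neither the join nor the construction in that lemma creates free pairs.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

It was known that a sum-network of capacity $k/n$ can be made to favour any finite or co-finite set of characteristics. We have shown that, with $b$ middle edges, linear codes can be made to lose a factor $2^{\Omega(b)}$ in all the other characteristics, and that no one-layer network loses more than $2^b-1$. Without a prescribed capacity, the largest loss of linear codes is $2^{b-o(b)}$. For finite sets, the largest loss of arbitrary codes is then $2^{\Theta(b)}$.

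Two questions remain open. We have not found the best constant in the exponent when the capacity is prescribed, or when non-linear codes are allowed. When both conditions are imposed, our bound is superpolynomial but not exponential, and we do not know whether an exponential loss is possible.

\end{document}
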